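# Condensation thresholds for coordinate selection in Bayesian super-resolution with Laplace prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate selection under a Laplace prior is motivated by the expectation that a few coordinates carry the signal. We ask when this is true of posterior samples in super-resolution, as the number $d$ of pixels grows. The answer is a transition of Bose–Einstein type. The critical prior rate is of order $d^2$ for one-dimensional signals, $d\log d$ for images, and $d$ in three or more dimensions. For images, the mass on the $r$ largest coordinates converges to an explicit soft-thresholding of the lasso amplitudes. The gradient-based diagnostic of Flock, Dong, Uribe and Zahm captures the same mass as the best selection made after seeing the sample, yet it can miss a source of the lasso solution entirely. The proofs rest on an exact posterior version of complementary slackness, whose defects are nonnegative and sum to at most the number of measurements. This identity holds for every linear forward operator. It also certifies an estimate of the diagnostic that requires no sampling.

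**Keywords:** Bayesian inverse problems, Laplace prior, coordinate selection, super-resolution, phase transition.

## 1 Introduction

A sparse unknown $x\in\mathbb R^d$ is often inferred from linear measurements $y\in\mathbb R^m$ with Gaussian noise by means of a product-form Laplace prior. This gives the Bayesian lasso posterior [2]

$$\pi(x)\propto \mathcal L(x)\exp\Big(-\sum_{i=1}^d\delta_i|x_i|\Big),\qquad \mathcal L(x)=\exp\Big(-\frac{\|y-Ax\|^2}{2\sigma^2}\Big),\tag{1}$$

where $A$ has columns $a_1,\dots,a_d$ and all rates $\delta_i$ are positive. We write $\mathbb P$ and $\mathbb E$ for posterior probability and expectation.

Building on certified dimension reduction [3, 4], Flock, Dong, Uribe and Zahm [1] rank the coordinates by the diagnostic

$$h_i=\delta_i^{-2}\,\mathbb E\big[(\partial_i\log\mathcal L(x))^2\big]\tag{2}$$

and run MCMC only on the set $\mathcal I_r$ of the $r$ highest-ranked ones (see also [5]). They bound the squared Hellinger error by $4\sum_{i\notin\mathcal I_r}h_i$. In their microscopy experiment this bound is very large, although the selected pixels cluster around the true molecules. This suggests a question that the bound does not address: *how much of a posterior sample lies on the selected pixels, and how does this depend on the oversampling?*

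For the maximum-a-posteriori (MAP) estimate, sparsity on fine grids is well understood [6, 7]. Less is known about samples. The posterior contracts too slowly in the sparse normal means model [8], and total variation priors lose their edge-preserving character under refinement [9]. On the positive side, Dalalyan, Grappin and Paris [10] show that samples obey the prediction bounds of the lasso up to a remainder proportional to $d\sigma^2$. Michoel [11] derives a saddle-point approximation for fixed $d$ and small noise.

The closest work on grid refinement is that of Gamboa and Gassiat [12]. They use large deviations to obtain weak limits of discretized Bayesian reconstructions, and these limits may have singular parts. The special role of dimension three for the associated Burg entropy is also known [13]. However, neither a weak limit nor a prediction bound distinguishes a spike on four pixels from one spread over $d^{0.99}$ pixels. For coordinate selection, this distinction determines the cost.

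The mechanism that we find is familiar from the ideal Bose gas and the spherical model [14, 15]. There the energy levels are given in advance. Here they depend on the unknown posterior mean and have to be controlled at the scale of one pixel.

We prove the following results.

- For every $A$ and $y$, each posterior marginal is dominated by an asymmetric Laplace law, and the relative defects sum to at most $m$.
- One convex program approximates the posterior mean of $Ax$ within $\sigma\sqrt m$, whatever $d$ is. This yields two-sided bounds on the diagnostic.
- In super-resolution, we find the critical prior rate in every spatial dimension. In dimension two and higher, we also find the exact limiting mass on $r$ coordinates.
- In the critical regime for images, setting the unselected coordinates to zero gives a posterior that is asymptotically singular to the exact marginal.

Section 2 contains the results for general $A$, and section 3 the thresholds. Section 4 gives an application and an example, and section 5 concludes. All proofs are in appendix A.

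## 2 Posterior marginals and the diagnostic

In this section, $A$, $y$, $\sigma$ and the rates are arbitrary.

### 2.1 Complementary slackness for the posterior

Let $x_i^\pm=\max(\pm x_i,0)$ and

$$\mu=\mathbb Ex,\qquad s_i=\mathbb E\,\mathrm{sign}(x_i),\qquad e_i=1-|s_i|>0.$$

We call $e_i$ the *gap* of coordinate $i$. We define the *defects* $\epsilon_i^\pm$ and $\epsilon_i=\epsilon_i^++\epsilon_i^-$ by

$$(1\mp s_i)\big(\delta_i\,\mathbb Ex_i^\pm+\tfrac12\big)=1-\epsilon_i^\pm .\tag{3}$$

**Theorem 1.** *For the posterior (1), we have $s_i=a_i^\intercal(y-A\mu)/(\sigma^2\delta_i)$ and*

$$\mathbb P(\pm x_i>t)\le\frac{1\pm s_i}{2}\,e^{-\delta_i(1\mp s_i)t},\qquad t\ge0.\tag{4}$$

*The defects satisfy $\epsilon_i^\pm\ge0$, $\epsilon_i\le1$ and*

$$\sum_{i=1}^d\epsilon_i=\sigma^{-2}\,\mathbb E\|A(x-\mu)\|^2\le m.\tag{5}$$

*Finally,*

$$s_i^2\le h_i\le s_i^2+\frac{\|a_i\|^2}{\sigma^2\delta_i^2}.\tag{6}$$

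*Proof.* See section A.1. □

The lasso always has a solution with at most $m$ nonzero entries, and (5) is a posterior counterpart of that fact. In particular, (3) gives

$$(1-\epsilon_i)\,\frac{2}{1-s_i^2}\le1+\delta_i\,\mathbb E|x_i|\le\frac{2}{1-s_i^2}.$$

Hence $s_i$ determines the size of $x_i$ for all but $O(m)$ coordinates.

**Remark 1.** The integrations by parts in the proof are those of [10]. The additional ingredient is the sign of each individual defect. It is analogous to the bound on the cone volume of a facet of a centred polytope [16].

### 2.2 Certifying the diagnostic before sampling

Let $\hat\theta\in\mathbb R^m$ be the unique minimizer of

$$\frac{\sigma^2}2\|\theta\|^2-y^\intercal\theta-\sum_{i=1}^d\log\Big(1-\frac{(a_i^\intercal\theta)^2}{\delta_i^2}\Big)\tag{7}$$

on the set where $|a_i^\intercal\theta|<\delta_i$ for all $i$. Put

$$\hat s_i=\frac{a_i^\intercal\hat\theta}{\delta_i},\qquad \hat x_i=\frac{2\hat s_i}{\delta_i(1-\hat s_i^2)}.$$

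This is the saddle point of [11], and it is related to the maximum entropy approximation of polytopes [17]. Theorem 1 gives it a non-asymptotic guarantee.

**Proposition 2.** *We have*

$$\|A(\mu-\hat x)\|^2\le\sigma^2\sum_{i=1}^d\epsilon_i^2\le m\sigma^2 .$$

*For every index set $\mathcal J$, let $B_{\mathcal J}$ be the matrix with columns $a_i/(\sigma\delta_i)$, $i\in\mathcal J$. Then*

$$\Big|\Big(\sum_{i\in\mathcal J}h_i\Big)^{1/2}-\Big(\sum_{i\in\mathcal J}\hat s_i^2\Big)^{1/2}\Big|\le\sqrt{2m}\,\|B_{\mathcal J}\|_{\rm op}.$$

*Proof.* See section A.2. □

**Remark 2.** The first bound has no analogue for the MAP estimate, which replaces $\mu$ in [1]. Take $m=\sigma=\delta_i=1$, $a_i=d^{-1/2}$ and $y=\sqrt d$. Then $x_{\rm MAP}=0$. The optimality condition for (7) reads $\hat s_i+\hat x_i=1$, so $\hat x_i\ge2/3$. Therefore $|A(\mu-x_{\rm MAP})|\ge\frac23\sqrt d-1$.

### 2.3 Concentration

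The next lemma lets us pass from expectations to samples.

**Lemma 3.** *If $|\xi_i|\le\delta_ie_i/2$ for all $i$, then*

$$\log\mathbb E\exp\Big(\sum_i\xi_i\big(|x_i|-\mathbb E|x_i|\big)\Big)\le4m+16\sum_i\frac{\xi_i^2}{\delta_i^2e_i^2}.$$

*Proof.* See section A.3. □

## 3 Condensation under grid refinement

### 3.1 Problem description

Let $\Omega=[0,1]^n$, and let $\varphi\in C^2(\Omega;\mathbb R^m)$ be the response of the instrument to a point source. Divide $\Omega$ into $d=N^n$ equal cubes with centres $t_i$, called pixels, and set $a_i=\varphi(t_i)$ and $\delta_i=\delta$.

We let $N\to\infty$ and $\delta\to\infty$, keeping $\varphi$ and the lasso parameter $\lambda=\sigma^2\delta$ fixed. Thus the choice of $\delta$ affects the posterior but not its mode. The data $y_N$ may depend on $N$, provided that $y_N\to y$.

For $\tau\ge0$, let $p_\tau$ be the unique minimizer of

$$J_\tau(p)=\frac\lambda2\|p\|^2-y^\intercal p-\tau\int_\Omega\log\big(1-(p^\intercal\varphi)^2\big)\,\mathrm dt\quad\text{subject to}\quad\|p^\intercal\varphi\|_\infty\le1,$$

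where the integral is omitted if $\tau=0$. Set $\eta_\tau=p_\tau^\intercal\varphi$. We use the following nondegeneracy condition, which for $\tau=0$ is of the kind introduced in [6].

**Assumption $(\mathrm{ND}_\tau)$.** The set $\{|\eta_\tau|=1\}$ consists of $K\ge0$ interior points $z_1,\dots,z_K$. The Hessians $H_k=\nabla^2\eta_\tau(z_k)$ are invertible, and the vectors $\varphi_k=\eta_\tau(z_k)\varphi(z_k)$ are linearly independent.

The function $\eta_0$ is the dual certificate of the grid-free lasso. Under $(\mathrm{ND}_0)$, the optimality condition is

$$y-\lambda p_0=\sum_{k=1}^K\alpha_k\varphi_k,\qquad\alpha_k\ge0.\tag{8}$$

The grid-free lasso solution then has a source of amplitude $\alpha_k$ and sign $\eta_0(z_k)$ at each $z_k$.

Let $S_r(x)$ be the sum of the $r$ largest values $|x_i|$. Let $T_r(x)=\sum_{i\in\mathcal I_r}|x_i|\le S_r(x)$ be the mass selected by the diagnostic, with ties broken arbitrarily. For positive integers $r=r(N)$, we say that **$r$ coordinates carry mass $M$** if both $S_r(x)$ and $T_r(x)$ converge to $M$ in posterior probability. Such a statement includes the asymptotic optimality of the diagnostic, even among selections that depend on the sample.

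### 3.2 Images

For $n=2$, define

$$w_k=\mathrm{area}\{v\in\mathbb R^2:\tfrac12|v^\intercal H_kv|\le1\}=\frac{2\pi}{\sqrt{\det H_k}} .$$

Let $U_k$ be a fixed, sufficiently small ball around $z_k$.

**Theorem 4.** *Let $n=2$ and assume $(\mathrm{ND}_0)$. Suppose that $r\ge4K$ and*

$$\frac d\delta\to0,\qquad\frac{d\log d}{\delta}\to\kappa\in[0,\infty],\qquad\frac{\log r}{\log d}\to\beta\in[0,1).$$

*Then $\|x\|_1\to\sum_k\alpha_k$ in probability, and $r$ coordinates carry mass*

$$\sum_{k=1}^K\big(\alpha_k-(1-\beta)\kappa w_k\big)_+ .\tag{9}$$

*If $\alpha_k<\kappa w_k$, then*

$$1-\max_{t_i\in U_k}h_i=d^{-\alpha_k/(\kappa w_k)+o(1)}.\tag{10}$$

*If $\alpha_k<(1-\beta)\kappa w_k$ and (9) is positive, then for large $N$ the set $\mathcal I_r$ contains no pixel of $U_k$.*

*Proof.* See section A.5. □

Thus a bounded number of pixels can carry positive mass exactly when $\kappa<\max_k\alpha_k/w_k$. The remaining mass of each source forms a cloud that shrinks in space but covers an unbounded number of pixels. If $d\ll\delta\ll d\log d$, the total mass agrees with that of the lasso, but even the $d^{0.99}$ largest coordinates carry none of it.

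### 3.3 Other dimensions

In one dimension, sparsity requires a much larger rate.

**Theorem 5.** *Let $n=1$, assume $(\mathrm{ND}_0)$, and suppose that $d/\delta\to0$ and $2K\le r=o(d)$. Then $r$ coordinates carry mass $\sum_k\alpha_k$ if $r\delta/d^2\to\infty$, and mass $0$ if $r\delta/d^2\to0$.*

*Proof.* See section A.6. □

From dimension three on, the mass splits into a part on boundedly many pixels and a background spread over the whole domain.

**Theorem 6.** *Let $n\ge3$, suppose that $d/\delta\to\tau\in[0,\infty)$, and assume $(\mathrm{ND}_\tau)$. There are unique $\alpha_k(\tau)\ge0$ such that*

$$y-\lambda p_\tau=\tau\int_\Omega\frac{2\eta_\tau}{1-\eta_\tau^2}\,\varphi\,\mathrm dt+\sum_{k=1}^K\alpha_k(\tau)\varphi_k.\tag{11}$$

*Whenever $2^nK\le r=o(d)$, $r$ coordinates carry mass $M(\tau)=\sum_k\alpha_k(\tau)$.*

*For all large $\tau$, $(\mathrm{ND}_\tau)$ holds with $K=0$, so $M(\tau)=0$. If $(\mathrm{ND}_0)$ holds, then $(\mathrm{ND}_\tau)$ holds for all small $\tau$, and $M(\tau)\to\sum_k\alpha_k$ as $\tau\to0$.*

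*Proof.* See section A.7. □

Equation (11) is of the type found in [12, 13]. The new assertion is that its atoms occupy at most $2^nK$ pixels of a sample, and that the diagnostic finds those pixels.

## 4 Application and example

### 4.1 Setting the unselected coordinates to zero

The computations in [1] replace the marginal $\pi(x_{\mathcal I_r})$ by

$$\widetilde\pi(x_{\mathcal I_r})\propto\mathcal L(x_{\mathcal I_r},0)\exp(-\delta\|x_{\mathcal I_r}\|_1).$$

This moves the mass of the clouds onto the selected pixels.

**Corollary 7.** *In the setting of Theorem 4, suppose that $K\ge1$ and $0<(1-\beta)\kappa w_k<\alpha_k$ for all $k$. Under $\widetilde\pi$, the selected mass converges in probability to $\sum_k\alpha_k$. This exceeds its exact posterior limit by $(1-\beta)\kappa\sum_kw_k$, and the total variation distance between $\widetilde\pi(x_{\mathcal I_r})$ and $\pi(x_{\mathcal I_r})$ tends to one.*

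*Proof.* See section A.8. □

The failure occurs even though every source is selected. It is consistent with the deterioration reported for the two-dimensional experiment of [1].

### 4.2 A single Gaussian measurement

Take $m=1$, $y>\lambda$ and $\varphi(t)=\exp(-\|t-z\|^2/(2b^2))$, with $z$ in the interior of $\Omega$. Then $(\mathrm{ND}_\tau)$ holds for all $\tau$, and the lasso amplitude is $y-\lambda$.

For $n=2$, four coordinates carry mass $(y-\lambda-2\pi b^2\kappa)_+$.

For $n=3$, the left derivative of $J_\tau$ at $p=1$ is $\lambda-y+\tau W$, where $W=\int_\Omega2\varphi^2/(1-\varphi^2)\,\mathrm dt$. Hence eight coordinates carry mass $(y-\lambda-\tau W)_+$. Expanding the geometric series gives $W\sim2\pi^{3/2}\zeta(3/2)\,b^3$ as $b\to0$. The constant $\zeta(3/2)$ also appears in the critical density of the ideal Bose gas.

## 5 Conclusions

Under a Laplace prior, the sparsity of posterior samples depends on the grid, even along a sequence of problems whose MAP estimates converge. For images, a source keeps mass on a bounded number of pixels only if its amplitude exceeds $w_k\,d\log d/\delta$ asymptotically. Oversampling therefore raises the amplitude that a source needs in order to stay localized. The diagnostic (2) selects asymptotically as much mass as any rule can, so this loss is a property of the posterior itself.

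The results of section 2 are non-asymptotic. Those of section 3 keep $m$ and $\lambda$ fixed, require nondegeneracy, and give no convergence rates. We have not treated the window $r\delta\asymp d^2$ in one dimension.

## Appendix A Proofs

We use three published facts.

- **(F1)** Marginals and linear images of log-concave densities are log-concave, and so are the tail functions of a log-concave density on $\mathbb R$ [18].
- **(F2)** A density proportional to $e^{-\|v\|^2/(2\sigma^2)}$ times a log-concave function has covariance at most $\sigma^2I$ [19].
- **(F3)** If $X$ has a log-concave density $f$ on $\mathbb R^d$, then $\mathrm{Var}(\log f(X))\le d$ [20].

### A.1 Theorem 1

Let $g_i=\partial_i\log\mathcal L=a_i^\intercal(y-Ax)/\sigma^2$. The functions $\pi(x)$ and $x_i\pi(x)$ are locally Lipschitz and decay exponentially, as do their derivatives. Their $i$-th partial derivatives therefore integrate to zero, which gives

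$$\mathbb Eg_i=\delta_is_i,\qquad\delta_i\mathbb E|x_i|=1+\mathbb E[x_ig_i].\tag{A1}$$

The first identity is the stated formula for $s_i$.

By (F1), the density of $x_i$ is $f(t)=f(0)e^{-\delta_i|t|}\ell(t)$, where $\ell$ is positive and log-concave with $\ell(0)=1$. Hence $\ell(t)\le e^{bt}$ for some $b\in\mathbb R$. Put

$$P_\pm=\mathbb P(\pm x_i>0)=\frac{1\pm s_i}2,\qquad\rho_\pm=\frac{f(0)}{P_\pm}.$$

Then $\rho_\pm\ge\delta_i\mp b$. This follows by integration if the right side is positive, and is trivial otherwise. Adding the two inequalities gives $f(0)\ge2\delta_iP_+P_-$, that is,

$$\rho_\pm\ge\delta_i(1\mp s_i).$$

The function $t\mapsto\log\mathbb P(\pm x_i>t)$ is concave and has slope $-\rho_\pm$ at zero. This proves (4). Integrating (4) gives $\delta_i\mathbb Ex_i^\pm+\frac12\le1/(1\mp s_i)$, so $\epsilon_i^\pm\ge0$.

Adding the two equations (3) and using (A1), we find

$$\epsilon_i=1-\delta_i\big(\mathbb E|x_i|-s_i\mu_i\big)=-\mathrm{Cov}(x_i,g_i).\tag{A2}$$

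The middle expression is at most one. Summing the last expression over $i$ gives the equality in (5).

By (F1) and (F2), applied on the range of $A$, we have $\mathrm{Cov}(Ax)\preceq\sigma^2I$. This gives the inequality in (5). It also gives (6), because

$$h_i=s_i^2+\frac{a_i^\intercal\mathrm{Cov}(Ax)\,a_i}{\sigma^4\delta_i^2}.\qquad\square$$

### A.2 Proposition 2

We use a monotonicity argument familiar from interior-point methods. Index vectors in $\mathbb R^{2d}$ by $j=(i,\pm)$, and write $\delta_j=\delta_i$ and $\epsilon_j=\epsilon_i^\pm$. Call a pair of positive vectors $(u,v)$ *admissible* for the rates $\delta$ if

$$v_i^\pm=\delta_i\mp\sigma^{-2}a_i^\intercal(y-Az),\qquad\text{where }z=u^+-u^-.$$

If $(u',v')$ is admissible for rates $\delta'$, subtraction gives

$$\sum_j(u_j'-u_j)(v_j'-v_j)=\sigma^{-2}\|A(z'-z)\|^2+\sum_j(\delta_j'-\delta_j)(u_j'-u_j).\tag{A3}$$

For nonnegative numbers, the arithmetic–geometric mean inequality gives

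$$(u'-u)(v'-v)\le\big(\sqrt{u'v'}-\sqrt{uv}\big)^2.\tag{A4}$$

By Theorem 1, the pair

$$u_i^\pm=\mathbb Ex_i^\pm+\frac1{2\delta_i},\qquad v_i^\pm=\delta_i(1\mp s_i)\tag{A5}$$

is admissible, with $z=\mu$ and $u_jv_j=1-\epsilon_j$.

The optimality condition for (7) is $\sigma^2\hat\theta=y-A\hat x$. Hence $v_i'^\pm=\delta_i(1\mp\hat s_i)$ and $u_j'=1/v_j'$ form an admissible pair for the same rates, with $z'=\hat x$. Now (A3) and (A4) yield

$$\sigma^{-2}\|A(\hat x-\mu)\|^2\le\sum_j\big(1-\sqrt{1-\epsilon_j}\big)^2\le\sum_j\epsilon_j^2\le\sum_i\epsilon_i^2\le m.$$

Together with (5), this gives $\mathbb E\|A(x-\hat x)\|^2\le2m\sigma^2$. Finally,

$$(g_i/\delta_i-\hat s_i)_{i\in\mathcal J}=\sigma^{-1}B_{\mathcal J}^\intercal A(\hat x-x),$$

so the second claim follows from the triangle inequality in $L^2(\mathbb P)$. □

### A.3 Lemma 3

Let $X=\sum_i\xi_i|x_i|$. Tilting the posterior by $e^X$ gives the posterior with rates $\delta_i'=\delta_i-\xi_i>0$. We mark its quantities with primes and use the pairs (A5) for both posteriors.

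Put $\xi_j=\xi_i$ and $D=\sum_j\xi_j(u_j'-u_j)$. By Jensen's inequality, $\log\mathbb Ee^X=-\log\mathbb E'e^{-X}\le\mathbb E'X$. Therefore

$$\log\mathbb Ee^{X-\mathbb EX}\le\mathbb E'X-\mathbb EX=D-\sum_i\frac{\xi_i^2}{\delta_i\delta_i'}\le D.$$

By (A3), $\sum_j(u_j'-u_j)(v_j'-v_j)\ge-D$. We add $2D$ to both sides and apply (A4), which is allowed because $v_j\ge\delta_ie_i\ge2|\xi_i|$. This gives

$$D\le\sum_j(u_j'-u_j)\big(v_j'-(v_j-2\xi_j)\big)\le\sum_j\Big(\sqrt{1-\epsilon_j'}-\sqrt{(1-\epsilon_j)(1-2\xi_j/v_j)}\Big)^2.$$

We have $(\sqrt a-\sqrt b)^2\le|a-b|$ and $|1-\sqrt{1-t}|\le|t|$. Hence the $j$-th term is at most $2(\epsilon_j+\epsilon_j')+8\xi_j^2/v_j^2$. Summing over $j$ and using (5) for both posteriors completes the proof. □

### A.4 Preparations for Theorems 4–6

Throughout this section, $d/\delta\to\tau<\infty$ and $(\mathrm{ND}_\tau)$ holds. Statements are for large $N$, and the positive constants $c,C$ do not depend on $N$. We write $i\in U$ for $t_i\in U$.

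Put $q_N=(y_N-A\mu)/\lambda$, so that $s_i=q_N^\intercal\varphi(t_i)$. From (3), (4) and (6) we obtain

$$\frac{1-\epsilon_i}{e_i}-1\le\delta\,\mathbb E|x_i|\le\frac1{e_i},\qquad\mathbb E|x_i|^l\le\frac{l!}{(\delta e_i)^l}\quad(l\in\mathbb N),\tag{A6}$$

$$e_i-C/\delta\le1-h_i\le2e_i.\tag{A7}$$

**Lemma 8.** *We have $q_N\to p_\tau$. Both $\mathbb E\|x\|_1$ and, in probability, $\|x\|_1$ converge to $p_\tau^\intercal(y-\lambda p_\tau)+\tau$.*

*Proof.* The vector $\hat q_N=\hat\theta/\delta$ minimizes

$$J^N(p)=\frac\lambda2\|p\|^2-y_N^\intercal p-\frac1\delta\sum_i\log\big(1-(p^\intercal a_i)^2\big).$$

By Proposition 2, $\|q_N-\hat q_N\|\le\sigma\sqrt m/\lambda\to0$. The sequence $\hat q_N$ is bounded because $J^N(\hat q_N)\le J^N(0)=0$. Every limit point $p$ satisfies $\|p^\intercal\varphi\|_\infty\le1$. Along the corresponding subsequence, Fatou's lemma and convexity give, for $0<\rho<1$,

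$$J_\tau(p)\le\liminf J^N(\hat q_N)\le\lim J^N(\rho p_\tau)=J_\tau(\rho p_\tau)\le\rho J_\tau(p_\tau).$$

Letting $\rho\to1$ shows that $p=p_\tau$.

Summing (A2) gives $\mathbb E\|x\|_1=q_N^\intercal A\mu+(d-\sum_i\epsilon_i)/\delta$, which has the stated limit. By (F3), the function

$$F_N(x)=\|x\|_1+\frac1{2\lambda}\|y_N-Ax\|^2$$

has variance at most $d/\delta^2\to0$. Its quadratic term converges in $L^1$ to a constant, by (5). Hence $\|x\|_1-\mathbb E\|x\|_1\to0$ in probability. □

For $\tau=0$, the limit in Lemma 8 equals $\sum_k\alpha_k$ by (8).

Let $\varsigma_k=\eta_\tau(z_k)\in\{-1,1\}$ and $f_k=1-\varsigma_kq_N^\intercal\varphi$. Since $q_N^\intercal\varphi\to\eta_\tau$ in $C^2$, we can fix disjoint closed balls $U_k\subset\Omega$ around the $z_k$ with the following properties.

- On $U_k$ we have $cI\preceq\nabla^2f_k\preceq CI$, $\varsigma_ks_i>0$ and $e_i=f_k(t_i)$.
- The minimizer $z_{k,N}$ of $f_k$ on $U_k$ tends to $z_k$.
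- Outside the balls, $e_i\ge c$.

The minimum of $f_k$ may be negative, but $f_k$ is positive at every pixel. This suffices for a classical parity argument from the geometry of numbers.

**Lemma 9.** *There is $c_0>0$ such that the $j$-th smallest gap satisfies $e_{(j)}\ge c_0(j/d)^{2/n}$ for $2^nK<j\le d$.*

*Proof.* The case $K=0$ is clear. Otherwise, let $l\ge1$ be the largest integer with $K(2l)^n<j$, so that $K(4l)^n\ge j$. Consider the $j$ pixels with the smallest gaps. If one lies outside the balls, then $e_{(j)}\ge c$.

If not, two of them, $t$ and $t'$, lie in the same $U_k$ and have grid indices congruent modulo $2l$. Their midpoint is a pixel of $U_k$, so $f_k$ is positive there. Strong convexity gives

$$e_{(j)}\ge\tfrac12\big(f_k(t)+f_k(t')\big)\ge c\|t-t'\|^2\ge c\,l^2/N^2\ge c_0(j/d)^{2/n}.\qquad\square$$

For $2^nK\le r=o(d)$, define

$$\bar e=\frac{c_0}4(r/d)^{2/n},\qquad G=\{i:e_i\le\bar e\}.$$

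By Lemma 9, a pixel $i\notin G$ whose gap has rank $j$ satisfies the first inequality below, and summation gives the second:

$$e_i\ge\frac{c_0}4\Big(\frac{\max(j,r)}d\Big)^{2/n},\qquad\sum_{i\notin G}e_i^{-n}\le\frac{Cd^2}r.\tag{A8}$$

Moreover, (5) and (A6) give

$$\sum_{i\notin G}\Big|\frac1{\delta e_i}-\mathbb E|x_i|\Big|\le\frac m{\delta\bar e}+\frac d\delta.\tag{A9}$$

**Lemma 10.** *Suppose that $\omega_N=r^{1-2/n}d^{2/n}/\delta\to0$. Then $\delta\bar e\to\infty$ and $G\subset\mathcal I_r$. Both $S_r(x)$ and $T_r(x)$ differ from $\sum_{i\in G}\mathbb E|x_i|$ by a term that tends to zero in probability.*

*Proof.* We have $\delta\bar e=c_0r/(4\omega_N)\to\infty$. If some pixel of $G$ were not selected, then by (A7) there would be $r+1$ pixels with $1-h_i\le2\bar e$. Their gaps would be at most $2\bar e+C/\delta<4\bar e$, contradicting Lemma 9. Thus $G\subset\mathcal I_r$.

By Hölder's inequality,

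$$\sum_{i\in G}|x_i|\le T_r\le S_r\le\sum_{i\in G}|x_i|+r^{1-1/n}\Big(\sum_{i\notin G}|x_i|^n\Big)^{1/n}.$$

The last term has expectation at most $C\omega_N$, by (A6) and (A8).

In view of Lemma 8, it remains to show that $Y=\sum_{i\notin G}|x_i|$ concentrates at its mean. By (A9), the sum $\sum_{i\notin G}(\delta e_i)^{-1}$ is bounded. Hence $\sum_{i\notin G}(\delta e_i)^{-2}\le C/(\delta\bar e)\to0$. For fixed $L,t>0$, Lemma 3 with $\xi_i=\pm L\mathbf 1_{i\notin G}$ gives

$$\limsup_N\mathbb P(|Y-\mathbb EY|>t)\le2e^{4m-Lt}.$$

Now let $L\to\infty$. □

**Lemma 11.** *If $\mathcal J=\mathcal J_N$ satisfies $\max_{i\in\mathcal J}e_i\to0$, then*

$$\sum_{i\in\mathcal J}\mu_ia_i=\sum_k\varphi_k\sum_{i\in\mathcal J\cap U_k}\mathbb E|x_i|+o(1).$$

*If $\tau=0$, then $\sum_{i\in U_k}\mathbb E|x_i|\to\alpha_k$ for each $k$.*

*Proof.* The pixels of $\mathcal J$ approach $\{z_1,\dots,z_K\}$ uniformly, so $|\mathcal J|=o(d)$. For $i\in U_k$, (4) gives $0\le\mathbb E|x_i|-\varsigma_k\mu_i\le1/\delta$. Since $\mathbb E\|x\|_1$ is bounded and $|\mathcal J|/\delta\to0$, the first claim follows.

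For $\tau=0$, take $\mathcal J=\{i:e_i\le\sqrt{d/\delta}\}$. By (A6), the expected mass outside $\mathcal J$ is at most $\sqrt{d/\delta}\to0$. We also have $A\mu\to y-\lambda p_0$. The second claim now follows from (8) and the linear independence of the $\varphi_k$. □

### A.5 Theorem 4

The limit of $\|x\|_1$ is given by Lemma 8. Since $\omega_N=d/\delta\to0$, Lemma 10 reduces (9) to finding the limit of $M_k=\sum_{i\in G\cap U_k}\mathbb E|x_i|$.

**Counting pixels.** Let

$$\gamma_k=\min_{i\in U_k}e_i,\qquad\mathcal N_k(u)=\#\{i\in U_k:e_i\le\gamma_k+u\}.$$

Some pixel lies within $1/N$ of $z_{k,N}$, so $0\le\gamma_k-f_k(z_{k,N})\le C/d$. Strong convexity then gives $\mathcal N_k(u)\le C(1+du)$ for all $u\ge0$.

Put $u_0=(\log d)/d$ and $u_1=1/\log d$. By Taylor's formula, uniformly for $u\in[u_0,u_1]$, the set $\{t\in U_k:f_k(t)\le\gamma_k+u\}$ lies between two ellipses

$$z_{k,N}+\{v:\tfrac12|v^\intercal H_kv|\le(1\pm o(1))u\}.$$

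The number of pixels in such an ellipse is $d$ times its area, up to an error $O(1+\sqrt{du})$. Therefore

$$\mathcal N_k(u)=(1+o(1))\,w_k\,d\,u\qquad\text{uniformly on }[u_0,u_1].\tag{A10}$$

**The mass of the cloud.** Let $\Gamma=\max(\gamma_k,\bar e)$, so that $c/d\le\Gamma\le1$. We claim that

$$\sum_{i\in U_k\setminus G}\frac1{e_i}=\sum_{i\in U_k}\frac1{e_i-\gamma_k+\Gamma}+O(d)=\int_0^\infty\frac{\mathcal N_k(u)}{(u+\Gamma)^2}\,\mathrm du+O(d).$$

If $\gamma_k>\bar e$, the two sums coincide. Otherwise, the pixels of $G$ contribute at most $r/\bar e=O(d)$ to the second sum. The remaining terms differ in total by at most $\bar e\sum_{i\notin G}e_i^{-2}$, which is $O(d)$ by (A8). The second equality is Fubini's theorem.

Since $\mathcal N_k(u)\le\min\{d,C(1+du)\}$, the ranges $u<u_0$ and $u>u_1$ contribute $O(d\log\log d)$ to the integral. On the remaining range we use (A10) and

$$\int_{u_0}^{u_1}\frac{u\,\mathrm du}{(u+\Gamma)^2}=\log\frac1\Gamma+O(\log\log d).$$

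Set $b_N=\log(1/\Gamma)/\log d$. Combining these estimates with (A9) and Lemma 11, we obtain

$$\alpha_k=M_k+w_k\frac{d\log d}\delta\,\big(b_N+o(1)\big)+o(1).\tag{A11}$$

**The two cases.** For each $N$, exactly one of the following holds.

1. We have $\gamma_k\le\bar e$. Then $b_N=1-\beta+o(1)$ and $M_k\ge0$.
2. We have $\gamma_k>\bar e$. Then $b_N\le1-\beta+o(1)$ and $M_k=0$.

If $\kappa<\infty$, then in both cases (A11) gives $M_k=(\alpha_k-(1-\beta)\kappa w_k)_++o(1)$. If $\kappa=\infty$, then (A11) forces $b_N\to0$, so the second case holds for large $N$. This proves (9).

**The diagnostic near a faint source.** Suppose that $\alpha_k<\kappa w_k$, and apply the argument above with $r=4K$ and $\beta=0$. For large $N$, (A11) excludes the first case. Hence $\gamma_k=d^{-b_N}$ with $b_N\to\alpha_k/(\kappa w_k)$, and $\delta\gamma_k\to\infty$. Now (A7) gives (10).

Finally, return to the given $r$ and suppose that (9) is positive. Then $\gamma_{k'}\le\bar e$ for some $k'$. By (A7) and (A10) with $u=r(\log d)/d$, more than $r$ pixels of $U_{k'}$ satisfy $1-h_i\le d^{\beta-1+o(1)}$. If $\alpha_k<(1-\beta)\kappa w_k$, then by (10) each of them outranks every pixel of $U_k$. □

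### A.6 Theorem 5

Put $L=d^2/\delta$, so that $\omega_N=L/r$. If $r/L\to\infty$, then by (A6) and (A8) the expected mass outside $G$ is at most $CL/r\to0$. Lemmas 8 and 10 give the first claim.

Now let $r/L\to0$. Then $L\to\infty$ and $L=o(d)$. We first show that $\min_ie_i\ge c(L/d)^2$. Fix $\rho>0$, and suppose that $\min_{i\in U_k}e_i\le(\rho L/d)^2$ for some $k$ along a subsequence. At least $\rho L$ pixels lie within $\rho L/d$ of $z_{k,N}$. Their gaps are at most $C(\rho L/d)^2$, with $C$ independent of $\rho$. By (5), (A6) and $\epsilon_i\le1$, their expected mass is at least

$$\frac{\rho L-m}{C\delta(\rho L/d)^2}-\frac d\delta\longrightarrow\frac1{C\rho}.$$

For small $\rho$, this contradicts Lemma 8.

Together with Lemma 9, we get $e_{(j)}\ge c(\max(j,L)/d)^2$ for all $j$. By (A6),

$$\mathbb E\|x\|^2\le\frac{Cd^4}{\delta^2L^3}=\frac CL.$$

Hence $\mathbb ET_r\le\mathbb ES_r\le C\sqrt{r/L}\to0$. □

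### A.7 Theorem 6

Here $\omega_N=(r/d)^{1-2/n}d/\delta\to0$, so Lemma 10 applies. Equation (3) gives

$$\Big|\delta\mu_i-\frac{2s_i}{1-s_i^2}\Big|\le\frac{\epsilon_i}{e_i},$$

and therefore

$$\sum_{i\notin G}\mu_ia_i=\frac1\delta\sum_{i\notin G}\frac{2s_i}{1-s_i^2}\,\varphi(t_i)+O\Big(\frac m{\delta\bar e}\Big).$$

Fix a small $\rho>0$. The pixels at distance more than $\rho$ from all $z_k$ lie outside $G$, and by Lemma 8 they form a convergent Riemann sum. There are at most $C\rho^nd$ other pixels. By (A8), their contribution has norm at most

$$\frac C\delta\sum_{j\le C\rho^nd}(d/j)^{2/n}\le C\rho^{n-2}.$$

The integrand in (11) is $O(\|t-z_k\|^{-2})$ near $z_k$, and so it is integrable. Letting $\rho\to0$, we obtain

$$\sum_{i\notin G}\mu_ia_i\to\tau\int_\Omega\frac{2\eta_\tau}{1-\eta_\tau^2}\,\varphi\,\mathrm dt.$$

Now apply Lemma 11 with $\mathcal J=G$, and use $A\mu\to y-\lambda p_\tau$. By linear independence, each sum $\sum_{i\in G\cap U_k}\mathbb E|x_i|$ converges. The limits are nonnegative and form the unique solution of (11). Lemma 10 then proves the first part.

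Next, $J_\tau(p_\tau)\le0$ implies $\tau\int_\Omega\eta_\tau^2\le\|y\|^2/(2\lambda)$. The functions $p^\intercal\varphi$ form a finite-dimensional space, so $\|\eta_\tau\|_\infty<1$ for large $\tau$.

Finally, assume $(\mathrm{ND}_0)$. For $0<\rho<1$ we have $J_0(p_\tau)\le J_\tau(\rho p_0)\to J_0(\rho p_0)$ as $\tau\to0$. Hence $p_\tau\to p_0$, and $\eta_\tau\to\eta_0$ in $C^2$. For small $\tau$, the function $|\eta_\tau|$ has a unique nondegenerate local maximizer $z_k(\tau)$ near each $z_k$, and

$$1-|\eta_\tau(t)|\ge c\min\{1,\min_k\|t-z_k(\tau)\|^2\}$$

uniformly in $\tau$. Thus $(\mathrm{ND}_\tau)$ holds, and the integral term in (11) is $O(\tau)$. Set $\alpha_k(\tau)=0$ if $|\eta_\tau(z_k(\tau))|<1$. Comparing (11) with (8) gives $\alpha_k(\tau)\to\alpha_k$. □

### A.8 Corollary 7

Regard $\widetilde\pi\propto e^{-\delta F_N}$ as a density on vectors supported on $\mathcal I_r$. Put

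$$F^*=p_0^\intercal y-\frac\lambda2\|p_0\|^2=\sum_k\alpha_k+\frac\lambda2\|p_0\|^2.$$

Since $\|x\|_1\ge p_0^\intercal Ax$, we have, uniformly in $x$,

$$F_N(x)\ge F^*+o(1)+\frac1{2\lambda}\|y_N-Ax-\lambda p_0\|^2.$$

By section A.5, each set $G\cap U_k$ is nonempty. Let $x^\circ$ have the value $\varsigma_k\alpha_k$ at one pixel of each of these sets, and zero elsewhere. Then $x^\circ$ is supported on $\mathcal I_r$, and $F_N(x^\circ)\to F^*$. Convexity and integration by parts in the $r$ selected coordinates give

$$\mathbb E_{\widetilde\pi}F_N\le F_N(x^\circ)+\mathbb E_{\widetilde\pi}\big[\nabla F_N(x)^\intercal(x-x^\circ)\big]=F_N(x^\circ)+\frac r\delta\to F^*.$$

Under $\widetilde\pi$, it follows that $F_N\to F^*$ and $y_N-Ax\to\lambda p_0$ in probability. Hence $\|x\|_1\to\sum_k\alpha_k$. Under the exact posterior, the selected mass tends to the strictly smaller constant (9). The total variation distance therefore tends to one. □
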